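# The computational limit of weighted raw stress embedding and of the data kernel perspective space

Claude

*Autonomous unpublished manuscript*

## Abstract

A collection of generative models can be represented in $\mathbb R^d$ by minimizing the raw stress of their response dissimilarities. The consistency theory for these representations concerns a global minimizer, which practical algorithms need not find. We determine how much stress an efficient algorithm must leave under the general, weighted form of the criterion. A scaled Gaussian projection of Euclidean data has expected normalized stress $\kappa_d$, where $\kappa_1=1-2/\pi$, $\kappa_2=1-\pi/4$ and $\kappa_d\sim 1/(2d)$. Assuming the Unique Games Conjecture, it is NP-hard to improve on $\kappa_d$ by any constant, in any dimension, even for data that fit a line almost perfectly. Without the conjecture, we show that $\kappa_d$ is the exact worst-case optimum for Euclidean data, and that stress below $(2d)^{-C}$ is NP-hard to attain for exactly collinear data.

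## 1 Introduction

Black-box generative models can be compared through their responses to a set of queries. The data kernel perspective space (DKPS) of Helm et al. [15] turns these comparisons into a point configuration by multidimensional scaling. Acharyya, Trosset, Priebe and Helm [1] give conditions under which a global minimizer of Kruskal's raw stress [20] is consistent for a population configuration. Their argument rests on Trosset and Priebe [27], who explicitly set aside the difficulty of finding that minimizer. This leaves a basic question about multidimensional scaling: if a configuration with small stress exists, how small a stress can be attained efficiently?

This paper answers the question for the weighted criterion, the standard general form of raw stress [8, 27]. Weights describe missing comparisons, unequal reliability, or interest in selected pairs. We consider three settings:

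1. unlimited computation and Euclidean data;
2. polynomial time and exactly collinear data;
3. polynomial time and nearly collinear data.

In the first and third, the worst-case answer is exactly the stress of a random projection.

Two lines of earlier work are closest. The first concerns the complexity of scaling. Exact realization and exact minimization are NP-hard [26, 11, 13], and there are hardness gaps for positive semidefinite matrix completion [14, 12]. Approximation algorithms are known for Kamada–Kawai stress [13, 5]. Anderson, Bakshi and Hopkins [3] obtain arbitrarily small additive error for equal weights and for dense regular weights. Bartal, Fandina and Neiman [7] combine convex programming with random projection, and Bartal, Fandina and Larsen [6] show that projection has the optimal order of error. We know of no earlier result that identifies the efficiently attainable stress under general weights, in any dimension.

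The second line concerns optimal inapproximability [17, 18, 24]. The constant $1-\kappa_d$ occurs in the rank-constrained positive semidefinite Grothendieck problem [9], whose scalar case is known to be tight [10]. There a reduction may use any positive semidefinite form, and so can project onto linear functions. Stress offers only pairwise distances, and we need its optimum to be nearly zero. Our main step is to force linearity by comparing distances at many scales.

Section 2 fixes notation, and Section 3 describes the setting. Section 4 states the results, Section 5 tabulates the thresholds, and Section 6 discusses their scope. Proofs are in Appendix A.

**Contribution.** The main result is Theorem 4. Under the Unique Games Conjecture, if the optimal normalized stress is $c$, then the best polynomial-time guarantee in dimension $d$ is $\kappa_d+(1-\kappa_d)c$, up to an arbitrarily small error. Theorem 5 gives the corresponding lower bound near zero loss for convex losses of the squared distances. Theorems 2 and 3 do not use the conjecture. The algorithm in Theorem 1 is known; the lower bounds are the new part.

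## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^d$, independent of everything else, and

$$\kappa_d=1-\frac{(\mathbb E\|\xi\|)^2}{d}=1-\frac2d\left(\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\right)^2 .$$

Since $\operatorname{Var}\|\xi\|\le1$, we have $\kappa_d\le 1/d$. Inputs to algorithms are rational.

### 2.2 Multidimensional scaling by weighted raw stress

An *instance* consists of $n$ objects, weights $w_{ii'}\ge0$ and dissimilarities $\Delta_{ii'}\ge0$. Put $\|A\|_w^2=\sum_{i<i'}w_{ii'}A_{ii'}^2$, and assume $\|\Delta\|_w>0$. The normalized stress of a configuration $z=(z_1,\dots,z_n)$ is

$$\sigma(z;\Delta)=\frac{1}{\|\Delta\|_w^2}\sum_{i<i'}w_{ii'}\big(\|z_i-z_{i'}\|-\Delta_{ii'}\big)^2 .$$

Let $\sigma_d=\sigma_d(\Delta)$ be its minimum over configurations in $\mathbb R^d$, and let $\sigma_\infty=\min_d\sigma_d$. Then $0\le\sigma_\infty\le\sigma_d\le\sigma_1\le1$. Dissimilarities of weight zero need not be specified.

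### 2.3 Labeling games

A *game* has disjoint finite vertex sets $U,V$, a label set $[R]$, and a list of constraints $(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi:[R]\to[R]$. Repetitions are allowed. A labeling $\ell$ satisfies a constraint if $\ell(v)=\pi(\ell(u))$. The *value* is the largest fraction of constraints satisfied by a labeling. The game is *unique* if every $\pi$ is a permutation.

We use the following consequence of the PCP and parallel repetition theorems [4, 25]. There is an absolute constant $C_0$ such that, for each $\eta\in(0,1/2]$ and some $R\le\eta^{-C_0}$, it is NP-hard to distinguish games of value $1$ from games of value at most $\eta$.

## 3 Description of the setting

As in [1], each of $n$ models answers each of $m$ queries $r$ times independently, and the responses are mapped into $\mathbb R^s$. Row $j$ of $\mu_i\in\mathbb R^{m\times s}$ is the mean response of model $i$ to query $j$. The trace of that response's covariance is $\gamma_{ij}$. The matrix $\bar X_i$ contains the corresponding sample means. Define

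$$\Delta_{ii'}=\tfrac1m\|\mu_i-\mu_{i'}\|_F,\qquad D_{ii'}=\tfrac1m\|\bar X_i-\bar X_{i'}\|_F .$$

Given weights, a population perspective space minimizes $\sigma(\cdot\,;\Delta)$ in $\mathbb R^d$. The case treated in [1] is $w\equiv1$.

We call an estimator $\widehat\psi$ *consistent in stress* if $\sigma(\widehat\psi;\Delta)-\sigma_d(\Delta)\to^P0$. This weak requirement makes sense even when minimizers are not unique.

## 4 Limits on attainable stress

### 4.1 Unlimited computation and Euclidean data

We begin with the benchmark. The method is that of [7], with the scale chosen optimally.

**Theorem 1.** *Let $y$ be any Euclidean configuration, let $A$ be a standard Gaussian matrix with $d$ rows, and put $z_i=d^{-1}(\mathbb E\|\xi\|)Ay_i$. Then*

$$\mathbb E\,\sigma(z;\Delta)=\kappa_d+(1-\kappa_d)\,\sigma(y;\Delta).$$

*Hence, for every $\varepsilon>0$, a randomized polynomial-time algorithm attains expected stress at most $\kappa_d+(1-\kappa_d)\sigma_\infty+\varepsilon$.*

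Both sharp lower bounds come from one construction.

**The test instance.** Fix a unique game, an integer $T\ge1$, an odd integer $N>2^{T+1}$, and $\zeta\in(0,1]$. The objects are the elements of $(U\cup V)\times\mathbb Z_N^R$. For $a\in\mathbb Z_N^R$, define $\pi a$ by $(\pi a)_{\pi(l)}=a_l$.

Draw independently and uniformly a constraint $(u,v,\pi)$, a point $a\in\mathbb Z_N^R$, signs $b\in\{\pm1\}^R$, and a type $k\in\{0,\dots,T\}\cup\{\mathrm{link}\}$. Select a pair of objects as follows.

- If $0\le k\le T$, select $P=(u,a)$ and $P'=(u,a+2^kb)$, with dissimilarity $2^k$.
- If $k=\mathrm{link}$, select $P=(u,a)$ and $P'=(v,\pi a)$, with dissimilarity $\zeta$.

Since $N>2^{T+1}$, no pair receives two different dissimilarities. The weight of a pair is its probability of selection divided by its squared dissimilarity. For a configuration $z$, define the random *distortion vector*

$$Y=\frac{z_{P'}-z_P}{\Delta_{PP'}},\qquad\text{so that}\qquad \sigma(z;\Delta)=\mathbb E(\|Y\|-1)^2 .$$

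For $x:\mathbb Z_N^R\to\mathbb R^d$, write $x(a)=\sum_\theta\hat x(\theta)e^{\mathrm i\theta\cdot a}$, with $\theta\in(2\pi/N)\mathbb Z_N^R$. Let $|\theta|$ be the number of nonzero coordinates of $\theta$. The low-degree influence of label $l$ is

$$I_l(x)=\sum_{\theta_l\ne0,\ |\theta|\le N^2}\|\hat x(\theta)\|^2 .$$

Thus $\sum_lI_l(x)\le N^2\operatorname{Var}x$, where $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$.

**Lemma 1.** *Let $Y_k=2^{-k}(x(a+2^kb)-x(a))$ and $\mathcal E_k=\mathbb E\|Y_k\|^2$. Then $\mathcal E_{k+1}\le\mathcal E_k$ and $\operatorname{Var}x\le N^2\mathcal E_0/4$. For each $k$ there are functions $G_l:\mathbb Z_N^R\to\mathbb R^d$ such that*

$$\mathbb E\Big\|Y_k-\sum_l b_lG_l(a)\Big\|^2\le5(\mathcal E_k-\mathcal E_{k+1}),\tag{1}$$

$$\mathbb E\sum_l\|G_l(a)\|^4\le(9N)^{N^2}\,\mathcal E_k\,\max_lI_l(x).\tag{2}$$

The right side of (1) telescopes, so at most scales the increments are almost linear in the signs. By (2), they are then almost conditionally Gaussian unless some label is influential. A game of small value leaves few vertices with influential labels.

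**Lemma 2.** *For all $\varepsilon\in(0,1)$, $B\ge1$ and $d_0$, there is a $T$ with the following property. For every odd $N>2^{T+1}$ there are $\eta_0>0$ and $\zeta$, with $1/\zeta\in\mathbb N$, such that the statement below holds for every $R$.*

*Suppose the game has value at most $\eta_0$, and $z$ is a configuration in $\mathbb R^d$ with $d\le d_0$ and $\mathbb E\|Y\|^2\le B$. Then there is a random positive semidefinite matrix $\Sigma$ such that*

$$\big|\mathbb Eh(Y)-\mathbb Eh(\Sigma^{1/2}\xi)\big|\le\varepsilon$$

*for every $1$-Lipschitz $h:\mathbb R^d\to[-1,1]$.*

On these instances, every embedding of bounded mean square distortion therefore behaves like a mixture of Gaussian projections.

**Remark 1.** Telescoping over scales is a form of coarse differentiation, as in [21]. Diagonal steps on a discrete torus appear in the theory of metric cotype [22]. Decoding labels from influences follows [18]. A single length would not suffice: a graph realized on a line with all edges of the same positive length is bipartite, and a two-point realization is easy to find.

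Applying Lemma 2 to the games of Khot and Vishnoi [19] gives a statement with no complexity assumption.

**Theorem 2.** *For every $\varepsilon>0$ there are a finite Euclidean point set, with distance matrix $\Delta$, and weights in $\{0,1\}$ such that $\sigma_d(\Delta)\ge\kappa_d-\varepsilon$ for every $d\ge1$.*

With Theorem 1, this shows that the supremum of $\sigma_d$ over Euclidean instances is exactly $\kappa_d$.

### 4.2 Polynomial time and exactly collinear data

In Theorem 2 no good configuration exists. We next suppose that a perfect one exists on the line, and allow the algorithm extra dimensions.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $d\ge1$, it is NP-hard to distinguish*

$$\sigma_1=0\qquad\text{from}\qquad\sigma_d\ge(2d)^{-C}.$$

*This holds with weights in $\{0,1\}$ and dissimilarities in $\{0,1,2\}$.*

Unless $\mathrm P=\mathrm{NP}$, no fixed number of extra dimensions lets a polynomial-time algorithm drive the stress to zero, even without noise.

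### 4.3 Polynomial time and nearly collinear data

For the sharp constant we use Khot's conjecture [17]. It enters only as the starting point of a reduction.

**Assumption 1 (Unique Games Conjecture).** For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish unique games on $[R]$ of value at least $1-\eta$ from those of value at most $\eta$.

**Theorem 4.** *Under Assumption 1, for every $\varepsilon>0$ and $c\in[0,1)$, it is NP-hard to distinguish the following cases:*

- *(Yes) $\sigma_1\le c+\varepsilon$.*
- *(No) $\sigma_d\ge\kappa_d+(1-\kappa_d)c-\varepsilon$ for every $d\ge1$.*

*This holds with weights in $\{0,1\}$. For $c=0$ it also holds, under Turing reductions, when $\Delta$ is the distance matrix of a Euclidean point set supplied with the input.*

Theorems 1 and 4 match for every $c$ and $d$. In particular, the optimal approximation ratio for the explained fraction $1-\sigma$ is $1-\kappa_d$.

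The lower bound extends beyond squared error. Call $\Phi:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous and convex, $\Phi(1)=0$, and $\Phi(x)\to\infty$ as $x\to\infty$. For a probability distribution $p$ on pairs with positive dissimilarity, define

$$L_\Phi(z)=\sum_{i<i'}p_{ii'}\,\Phi\!\left(\frac{\|z_i-z_{i'}\|^2}{\Delta_{ii'}^2}\right),\qquad \kappa_d(\Phi)=\inf_{t\ge0}\mathbb E\,\Phi(t\|\xi\|^2).$$

Stress corresponds to $\Phi(x)=(\sqrt x-1)^2$, for which $\kappa_d(\Phi)=\kappa_d$. The s-stress corresponds to $\Phi(x)=(x-1)^2$, for which $\kappa_d(\Phi)=2/(d+2)$.

**Theorem 5.** *Under Assumption 1, for every admissible $\Phi$, every $\varepsilon>0$ and every $d_0$, it is NP-hard to distinguish the following cases:*

- *(Yes) Some configuration on the line has $L_\Phi\le\varepsilon$.*
- *(No) For every $d\le d_0$, every configuration in $\mathbb R^d$ has $L_\Phi\ge\kappa_d(\Phi)-\varepsilon$.*

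The quantity $\kappa_d(\Phi)$ is the expected loss of an optimally scaled Gaussian projection of exact Euclidean data.

We now return to generative models.

**Corollary 1.** *Fix $d$. Let $n,m,r$ and the weights vary in any way such that*

$$\frac{\sum_{i<i'}w_{ii'}\sum_{j=1}^m(\gamma_{ij}+\gamma_{i'j})}{r\sum_{i<i'}w_{ii'}\|\mu_i-\mu_{i'}\|_F^2}\longrightarrow0 .$$

*(a) Every global minimizer of $\sigma(\cdot\,;D)$ is consistent in stress.*

*(b) The projection in Theorem 1, applied to the points $\bar X_i/m$, has expected population stress $\kappa_d+o(1)$.*

*(c) Suppose Assumption 1 holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$, no polynomial-time estimator attains population stress at most $\kappa_d-\varepsilon$, with probability at least $2/3$, on all weighted collections with $\sigma_1(\Delta)\le\varepsilon$. This remains true for deterministic models.*

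## 5 Numerical values

The following values come from the closed forms above.

| $d$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Normalized stress $\kappa_d$ | 0.363 | 0.215 | 0.151 | 0.116 | 0.049 |
| Relative root mean square error $\sqrt{\kappa_d}$ | 0.603 | 0.463 | 0.389 | 0.341 | 0.221 |
| Normalized s-stress $2/(d+2)$ | 0.667 | 0.500 | 0.400 | 0.333 | 0.167 |

For example, under Assumption 1 it is NP-hard to find a planar configuration with relative error 46%, even when a configuration on a line has relative error 1%.

## 6 Discussion

The sampling analyses in [1, 2] describe the error that more responses remove. Under general weights there is a second error, which is computational and persists with unlimited responses. Corollary 1 gives its worst-case size for nearly collinear collections. It also gives a reason to choose $d$ larger than the intrinsic dimension: a guarantee of stress $\varepsilon$ requires $d\approx1/(2\varepsilon)$, even for nearly one-dimensional data.

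These are worst-case results, and they depend on the freedom to choose the weights. For equal weights, the additive scheme of [3] comes within any fixed $\varepsilon$ of the optimum. Theorem 3 shows that no such scheme exists for arbitrary weights unless $\mathrm P=\mathrm{NP}$. The choice of compared pairs thus affects whether a consistent estimator can be approximated efficiently.

Two gaps remain. The sharp computational threshold is conditional on Assumption 1. For exactly collinear data, our results place the threshold only between $(2d)^{-C}$ and $\kappa_d$.

## A Proofs of lemmas and theorems

We use two standard consequences of hypercontractivity [23, Chapters 9 and 10].

**(H1)** If $f:\mathbb Z_N^R\to\mathbb R$ has Fourier support in $\{|\theta|\le k\}$, then $\mathbb Ef^4\le(9N)^k(\mathbb Ef^2)^2$. For vector-valued $f$, Minkowski's inequality applied to the squared coordinates gives $\mathbb E\|f\|^4\le(9N)^k(\mathbb E\|f\|^2)^2$.

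**(H2)** Let $y$ be uniform in $\{\pm1\}^R$, and obtain $y'$ by flipping each coordinate independently with probability $\delta<1/2$. If $A,A'$ both have density $\alpha$, then $\mathbb P(y\in A,\ y'\in A')\le\alpha^{1/(1-\delta)}$.

We also need two elementary changes of instance.

**Lemma 3.** *(a) If $\|\Delta'-\Delta\|_w\le\rho\|\Delta\|_w$ with $\rho<1$, then for every $z$,*

$$(1-\rho)\sqrt{\sigma(z;\Delta')}-\rho\le\sqrt{\sigma(z;\Delta)}\le(1+\rho)\sqrt{\sigma(z;\Delta')}+\rho .$$

*In particular, $|\sqrt{\sigma_d(\Delta)}-\sqrt{\sigma_d(\Delta')}|\le2\rho$.*

*(b) Suppose the weights are integers with sum at most $K\in\mathbb N$. There is an instance on $nK$ objects, with weights in $\{0,1\}$, whose optima satisfy $\sigma_d'\le\sigma_d\le(1+2/K)\sigma_d'$ for every $d$. Its only new dissimilarity is $0$.*

**Proof.** Part (a) follows from the triangle inequality for $\|\cdot\|_w$ and from $\sigma_d\le1$.

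For (b), replace each object by $K$ copies, and join every two copies of an object with dissimilarity $0$. For each $i<i'$, join $w_{ii'}$ pairs consisting of a copy of $i$ and a copy of $i'$, with dissimilarity $\Delta_{ii'}$. Choose all these cross pairs to be disjoint. The normalization is unchanged, and placing copies together gives $\sigma_d'\le\sigma_d$.

Conversely, let $S_0$ and $S_1$ be the unnormalized stresses of a configuration on the internal and cross pairs. The squared distances from the copies to their respective means sum to $S_0/K$. The configuration of means therefore has unnormalized stress at most

$$\big(\sqrt{S_1}+\sqrt{2S_0/K}\big)^2\le(1+2/K)(S_0+S_1).\qquad\square$$

### A.1 Unlimited computation and Euclidean data

**Proof of Theorem 1.** The length $\|A(y_i-y_{i'})\|$ has the law of $\|\xi\|\,\|y_i-y_{i'}\|$. Hence

$$\mathbb E\|z_i-z_{i'}\|=(1-\kappa_d)\|y_i-y_{i'}\|,\qquad \mathbb E\|z_i-z_{i'}\|^2=(1-\kappa_d)\|y_i-y_{i'}\|^2 .$$

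Expanding the square proves the identity.

Stress is convex in the Gram matrix, because $x\mapsto(\sqrt x-\Delta_{ii'})^2$ is convex. A minimizer satisfies $w_{ii'}\|y_i-y_{i'}\|^2\le4\|\Delta\|_w^2$. After translating each connected component of the weighted graph, it lies in a ball whose radius has polynomial bit length. Convex programming therefore finds $y$ with $\sigma(y;\Delta)\le\sigma_\infty+\varepsilon$ in polynomial time. $\square$

**Proof of Lemma 1.** Put $t=2^k$ and

$$M_\theta(b)=e^{\mathrm it\theta\cdot b}-1,\qquad c_\theta=\prod_l\cos(t\theta_l),\qquad \lambda_\theta=\mathbb E|M_\theta|^2=2(1-c_\theta).$$

Parseval's identity gives $\mathcal E_k=t^{-2}\sum_\theta\|\hat x(\theta)\|^2\lambda_\theta$. For real $\varphi$,

$$|e^{\mathrm i\varphi}-1|^2-\tfrac14|e^{2\mathrm i\varphi}-1|^2=\tfrac14|e^{\mathrm i\varphi}-1|^4 .$$

With Jensen's inequality, this yields

$$\mathcal E_k-\mathcal E_{k+1}\ge\frac1{4t^2}\sum_\theta\|\hat x(\theta)\|^2\lambda_\theta^2\ge0.\tag{3}$$

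Since $N$ is odd and $t$ is a power of two, $|\cos(t\theta_l)|\le\cos(\pi/N)$ whenever $\theta_l\ne0$. Thus $\lambda_\theta\ge2(1-\cos(\pi/N))\ge4/N^2$ for $\theta\ne0$, which proves the variance bound. Also, if $|\theta|>N^2$, then $|c_\theta|\le e^{-\pi^2/2}<1/2$, so $\lambda_\theta\ge1$.

Expand

$$e^{\mathrm it\theta\cdot b}=\prod_l\big(\cos(t\theta_l)+\mathrm ib_l\sin(t\theta_l)\big)$$

in the orthonormal monomials $\prod_{l\in S}b_l$. The squared moduli of the coefficients form the law of a random set $S$ that contains each $l$ independently with probability $\sin^2(t\theta_l)$. We have $\mathbb P(S\ne\emptyset)=1-c_\theta^2\le\lambda_\theta$. Conditioning on the least element of $S$ gives

$$\mathbb P(|S|\ge2)\le\mathbb P(S\ne\emptyset)^2\le\lambda_\theta^2 .$$

The constant term of $M_\theta$ is $-\lambda_\theta/2$. Its linear part $M_\theta^{(1)}$ therefore satisfies

$$\mathbb E|M_\theta-M_\theta^{(1)}|^2\le\tfrac54\lambda_\theta^2.\tag{4}$$

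Let $x^{\rm low}$ be the part of $x$ with $|\theta|\le N^2$, and define

$$G_l(a)=t^{-1}\,\mathbb E_b\big[b_l\big(x^{\rm low}(a+tb)-x^{\rm low}(a)\big)\big].$$

By Parseval's identity and (4), the left side of (1) is at most

$$t^{-2}\sum_{|\theta|\le N^2}\tfrac54\lambda_\theta^2\|\hat x(\theta)\|^2+t^{-2}\sum_{|\theta|>N^2}\lambda_\theta\|\hat x(\theta)\|^2 .$$

In the second sum $\lambda_\theta\le\lambda_\theta^2$. So (3) proves (1).

The coefficient of $b_l$ in $M_\theta$ has modulus at most $1$ and vanishes when $\theta_l=0$. Hence $\mathbb E\|G_l\|^2\le I_l(x)$. Bessel's inequality gives $\sum_l\mathbb E\|G_l\|^2\le\mathcal E_k$. Applying (H1) to each $G_l$ proves (2). $\square$

**Proof of Lemma 2.** Put $\delta=\varepsilon/10$. Choose an integer $J\ge10B/\delta^2$, and let $T=J^2$. Given $N$, set

$$\alpha=\frac{\delta}{\sqrt{d_0}},\qquad \tau=\frac{\delta\alpha^4}{(9N)^{N^2}B},\qquad A=(T+2)B,\qquad K=\frac{2A}{\delta},\qquad \eta_0=\frac{\delta\tau}{4N^4K}.$$

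Choose $\zeta$, the reciprocal of an integer, with $4A\zeta^2/\tau\le\delta/2$. None of these parameters depends on $R$.

Write $x_v(a)=z_{(v,a)}$ for $v\in U\cup V$. Let $\mathcal E_k(u)$ be the energies of $x_u$ from Lemma 1, and let $\bar{\mathcal E}_k$ be their means over a random constraint. The hypothesis $\mathbb E\|Y\|^2\le B$ gives

$$\sum_{k=0}^T\bar{\mathcal E}_k\le A,\qquad \mathbb E\|x_u(a)-x_v(\pi a)\|^2\le A\zeta^2.\tag{5}$$

*Step 1: influential labels are rare.* Call $u\in U$ *marked* if $\max_lI_l(x_u)\ge\tau$. Let $p$ be the probability that the left vertex of a random constraint is marked. Call a constraint *good* if

$$\mathcal E_0(u)\le K\qquad\text{and}\qquad\mathbb E_a\|x_u(a)-x_v(\pi a)\|^2\le\tau/4 .$$

By (5) and Markov's inequality, at most a fraction $\delta$ of the constraints are not good.

Give each $u\in U$ a label $\ell(u)$ of largest influence. Give each $v\in V$ a uniform label from $\Lambda_v=\{l:I_l(x_v)\ge\tau/4\}$, or any label if this set is empty.

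Consider a good constraint with $u$ marked. The functional $\sqrt{I_l}$ is a seminorm bounded by the $L^2$ norm, and the influence of $l$ on $a\mapsto x_v(\pi a)$ is $I_{\pi(l)}(x_v)$. Therefore $\pi(\ell(u))\in\Lambda_v$. By Lemma 1,

$$\sqrt{\operatorname{Var}x_v}\le\tfrac12N\sqrt K+\tfrac12\sqrt\tau\le N\sqrt K,$$

so $|\Lambda_v|\le4N^4K/\tau$. The game thus has value at least $(p-\delta)\tau/(4N^4K)$. Since its value is at most $\eta_0$, we get $p\le2\delta$.

*Step 2: most increments are almost linear.* Let $\Omega$ be the event that the type satisfies $J\le k<T$. Then $\mathbb P(\Omega^c)=(J+2)/(T+2)\le3/J$. Monotonicity and (5) give $\bar{\mathcal E}_J\le A/(J+1)\le2JB$.

On $\Omega$, let $G_l$ be the functions from Lemma 1 for $x_u$ and $k$, and put

$$Y'=\sum_lb_lG_l(a),\qquad\Sigma=\sum_lG_l(a)G_l(a)^{\top}.$$

Put $\Sigma=0$ off $\Omega$. Summing (1) over $k$ gives

$$\mathbb E\big[\|Y-Y'\|^2\,1_\Omega\big]\le\frac{5\bar{\mathcal E}_J}{T+2}\le\frac{10B}{J}\le\delta^2.\tag{6}$$

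*Step 3: replacing signs by Gaussians.* Let $h_\alpha(y)=\mathbb Eh(y+\alpha\xi)$. Then $|h-h_\alpha|\le\alpha\sqrt d\le\delta$. Differentiating the Gaussian density shows that the fourth derivative of $h_\alpha$ in any unit direction is at most $\sqrt{24}\,\alpha^{-4}$ in absolute value.

Condition on $u,k,a$, and replace the signs $b_l$ by standard Gaussians one at a time. The first three moments agree, and the fourth moments are $1$ and $3$. Taylor's theorem gives

$$\big|\mathbb E_bh_\alpha(Y')-\mathbb E_\xi h_\alpha(\Sigma^{1/2}\xi)\big|\le\alpha^{-4}\sum_l\|G_l(a)\|^4 .$$

By (2) and (5), the expectation of the right side, restricted to $\Omega$ and to unmarked $u$, is at most $\alpha^{-4}(9N)^{N^2}\tau B=\delta$.

Finally, add the errors from $\Omega^c$, the marked vertices, (6), the two smoothings, and the replacement. Their sum is at most

$$6/J+4\delta+\delta+2\delta+\delta\le\varepsilon.\qquad\square$$

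**Lemma 4.** *Let $\Phi$ be admissible, and fix $\varepsilon\in(0,1)$ and $d_0$. There is a $T$ such that, for every odd $N>2^{T+1}$, there are $\eta_0>0$ and $\zeta$, with $1/\zeta\in\mathbb N$, with the following property. If the game has value at most $\eta_0$, then every configuration in $\mathbb R^d$, $d\le d_0$, satisfies*

$$\mathbb E\,\Phi(\|Y\|^2)\ge\kappa_d(\Phi)-\varepsilon .$$

**Proof.** Let $\Sigma$ be a fixed positive semidefinite matrix. Diagonalize it and average over permutations of its eigenvalues. Convexity gives

$$\mathbb E\,\Phi(\xi^{\top}\Sigma\xi)\ge\mathbb E\,\Phi\big(d^{-1}\operatorname{tr}(\Sigma)\|\xi\|^2\big)\ge\kappa_d(\Phi).\tag{7}$$

For $M\in\mathbb N$, define

$$h_M(y)=\min\Big\{M,\ \inf_{y'}\big(\Phi(\|y'\|^2)+M\|y-y'\|\big)\Big\}.$$

These functions are $M$-Lipschitz, take values in $[0,M]$, and increase to $\Phi(\|y\|^2)$. Each equals $M$ outside a compact set. Put $F_M(\Sigma)=\mathbb Eh_M(\Sigma^{1/2}\xi)$. This function is continuous and tends to $M$ as $\|\Sigma\|_F\to\infty$.

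We claim that $\inf_\Sigma F_M\ge\kappa_d(\Phi)-\varepsilon/2$ for all large $M$. Otherwise, by monotonicity, for every $M$ there is a $\Sigma_M$ with $F_M(\Sigma_M)<\kappa_d(\Phi)-\varepsilon/2$. Fix $M_0>\Phi(0)\ge\kappa_d(\Phi)$. For $M\ge M_0$ we have $F_{M_0}(\Sigma_M)\le\Phi(0)$, so the sequence is bounded. Any limit point $\Sigma$ satisfies $F_M(\Sigma)\le\kappa_d(\Phi)-\varepsilon/2$ for every $M$. By monotone convergence, this contradicts (7). Fix one $M$ that works for all $d\le d_0$.

Admissibility gives $\Phi(x)\ge c_1x-c_2$ for some $c_1,c_2>0$. Put $B=\max\{1,(\Phi(0)+c_2)/c_1\}$, and take the parameters from Lemma 2 with accuracy $\varepsilon/(2M)$.

If $\mathbb E\|Y\|^2>B$, the loss exceeds $\Phi(0)\ge\kappa_d(\Phi)$. Otherwise, apply Lemma 2 to $h_M/M$:

$$\mathbb E\,\Phi(\|Y\|^2)\ge\mathbb Eh_M(Y)\ge\mathbb EF_M(\Sigma)-\varepsilon/2\ge\kappa_d(\Phi)-\varepsilon.\qquad\square$$

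For stress, taking $d_0\ge1/\varepsilon$ makes Lemma 4 valid for every $d$, because $\kappa_d\le1/d$.

The good configurations use the tent function $\omega(x)=\operatorname{dist}(x,N\mathbb Z)$. It satisfies $|\omega(x\pm t)-\omega(x)|\le t$, with equality unless a multiple of $N/2$ lies strictly between the two arguments. Thus, for uniform $x\in\mathbb Z_N$ and a positive integer $t\le2^T$,

$$\mathbb P\big(|\omega(x\pm t)-\omega(x)|\ne t\big)\le2^{T+1}/N.\tag{8}$$

**Proof of Theorem 2.** Fix a small $\varepsilon'>0$. Take $T$ from Lemma 4 for stress, with accuracy $\varepsilon'$ in all dimensions. Take an odd $N\ge2^{T+1}/\varepsilon'$, and then take $\zeta$ and $\eta_0$. Choose a rational $\delta\in(0,1/2)$ with $\delta N^2/\zeta^2\le\varepsilon'$, and a power of two $R$ with $R^{-\delta}\le\eta_0$.

We use a bipartite version of the game in [19]. The rows of the Sylvester–Hadamard matrix form a subgroup $H$ of $\{\pm1\}^R$ under coordinatewise multiplication. Let $U$ and $V$ be copies of the set of cosets of $H$. The labels of a coset are its $R$ elements, which are mutually orthogonal.

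To draw a constraint, choose a uniform coset $u$ and a sign vector $e$ whose entries are independently $-1$ with probability $\delta$. Set $v=ue$ and $\pi(y)=ye$. These rational probabilities can be represented by repetitions. A labeling selects two subsets of the cube, each of density $1/R$. By (H2), the value is at most $R\cdot R^{-1/(1-\delta)}\le\eta_0$. The test instance therefore has $\sigma_d\ge\kappa_d-\varepsilon'$ for every $d$.

Let $\tilde\omega$ be $\omega$ minus its mean on $\mathbb Z_N$. For $v\in U\cup V$, place the object $(v,a)$ at

$$\Big(\frac1R\sum_{y\in v}\tilde\omega(a_y)\,y,\ \ \zeta\,1_{\{v\in V\}}\Big)\in\mathbb R^{R+1}.$$

For a pair of type $k\le T$, orthogonality gives

$$\|Y\|^2=\frac1R\sum_{y\in u}4^{-k}\big(\omega(a_y+2^kb_y)-\omega(a_y)\big)^2\le1 .$$

Since $(1-\|Y\|)^2\le1-\|Y\|^2$, its expected loss is at most $\varepsilon'$ by (8).

For a link, the last coordinate changes by exactly $\zeta$. The variables $\tilde\omega(a_y)$ are independent and centered, so the other coordinates have mean squared change $4\delta\operatorname{Var}\omega\le\delta N^2$. The expected loss is again at most $\varepsilon'$.

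Thus $\sigma_\infty\le\varepsilon'$. Scale the weights to integers and apply Lemma 3(b) with large $K$. Then replace the dissimilarities by the distances of a configuration of stress at most $\varepsilon'$. By Lemma 3(a), the resulting Euclidean instance has $\sigma_d\ge\kappa_d-O(\sqrt{\varepsilon'})$, uniformly in $d$. $\square$

### A.2 Polynomial time and exactly collinear data

**Proof of Theorem 3.** Start from a game as in Section 2.3, with $\eta=1/(4d^2)$ and $R\le(4d^2)^{C_0}$. A *bar* is a pair of objects with a prescribed dissimilarity and weight $1$. Weights add when a bar is repeated. All implied constants below are absolute.

*Construction.* There are common objects $o,p^-,p^+$, intended to lie at $0,-1,1$. For each vertex $v\in U\cup V$ and label $l$ there is an object $y_{v,l}$. It is intended to lie at $1$ if $v$ has label $l$, and at $-1$ otherwise.

The gadget $\mathrm{Par}(a,b,c)$ is the braced parallelogram familiar from linkages [16]. It has two new objects $a',c'$ and the following bars:

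- length $1$: $oa$, $aa'$, $bc$, $cc'$, $ob$, $ac$, $a'c'$;
- length $2$: $oa'$, $bc'$.

If $o=0$, $a,b\in\{\pm1\}$ and $c=a+b$, it is realized by $a'=2a$ and $c'=2a+b$.

The gadget $\mathrm{Sum}(a,b,e)$ consists of $\mathrm{Par}(a,b,c)$ and $\mathrm{Par}(e,p^-,c)$, with a new common object $c$. Write $\bar a=a-p^-$ for positions relative to $p^-$. The gadget expresses the equation $\bar a+\bar b=\bar e$.

A *chain* from $a_1,\dots,a_h$ to $e$ consists of $\mathrm{Sum}(e_{j-1},a_j,e_j)$ for $1\le j\le h$. Here $e_0=p^-$, $e_h=e$, and the other $e_j$ are new. For $h=0$, use $\mathrm{Sum}(p^-,p^-,e)$.

For each constraint $(u,v,\pi)$, include the following $O(R^2)$ bars:

1. a bar $p^-p^+$ of length $2$, and a chain from $y_{v,1},\dots,y_{v,R}$ to $p^+$;
2. for each $l$, a chain from the objects $y_{u,j}$ with $\pi(j)=l$ to $y_{v,l}$;
3. for each $x\in\{u,v\}$ and $l<l'$, a gadget $\mathrm{Sum}(y_{x,l},y_{x,l'},e)$ with $e$ new.

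If a labeling satisfies every constraint, all the intended partial sums $\bar e$ equal $0$ or $2$. Every gadget can then be realized on the line, so $\sigma_1=0$.

*One accurate constraint.* Let $\beta=(c_0/(dR^4))^4$, where $c_0$ is a small absolute constant. Fix a configuration in $\mathbb R^d$ with $o=0$. Suppose all bars belonging to one constraint have length error at most $\beta$. All objects of that constraint then have norm $O(1)$.

In a parallelogram gadget, the identity

$$\|a-a'/2\|^2=\tfrac12\|a\|^2+\tfrac12\|a-a'\|^2-\tfrac14\|a'\|^2$$

gives $a'=2a+O(\beta^{1/2})$. Likewise, $c'=2c-b+O(\beta^{1/2})$. Put $f=c-a-b$. The bars $ob$, $ac$ and $a'c'$ show that $b$, $b+f$ and $b+2f$ have squared norm $1+O(\beta^{1/2})$. The second difference of these squared norms is $2\|f\|^2$. Hence $\|f\|=O(\beta^{1/4})$, and every sum gadget satisfies

$$\bar a+\bar b=\bar e+O(\beta^{1/4}).\tag{9}$$

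Each of $a,b,e,p^-$ has norm $1+O(\beta)$. Thus $\|\bar x\|^2=-2\langle\bar x,p^-\rangle+O(\beta)$ for $x\in\{a,b,e\}$. With (9), this gives $\|\bar e\|^2=\|\bar a\|^2+\|\bar b\|^2+O(\beta^{1/4})$, and therefore

$$\langle\bar a,\bar b\rangle=O(\beta^{1/4}).\tag{10}$$

For every vertex $x$, let $\Lambda_x=\{l:\|\bar y_{x,l}\|\ge1/(2R^2)\}$. Item 1 and (9) give an $l$ with $\|\bar y_{v,l}\|\ge1/R$. Item 2 then gives $j\in\Lambda_u$ with $\pi(j)=l\in\Lambda_v$.

By item 3 and (10), distinct normalized vectors indexed by $\Lambda_u$ have inner product less than $1/d$ in absolute value. Any $d+1$ of them would have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb R^d$. So $|\Lambda_u|\le d$, and likewise $|\Lambda_v|\le d$. Labels drawn independently and uniformly from these sets satisfy the constraint with probability at least $1/d^2$.

*Conclusion.* If the game has value at most $1/(4d^2)$, at least half the constraints contain a bar with error greater than $\beta$. Each constraint contributes $O(R^2)$ to $\|\Delta\|_w^2$. Hence $\sigma_d$ is at least an absolute constant times $\beta^2/R^2$.

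Lemma 3(b) makes the weights binary and loses at most a factor of $3$. Since $R\le(4d^2)^{C_0}$, the resulting bound is at least $(2d)^{-C}$ for an absolute $C$. $\square$

### A.3 Polynomial time and nearly collinear data

**Proof of Theorem 5.** We may assume $\varepsilon<1$. Take $T$ from Lemma 4. Choose an odd $N>2^{T+1}$ with $\Phi(0)2^{T+1}/N\le\varepsilon/2$, and then take $\zeta$ and $\eta_0$. Choose $\eta\in(0,\eta_0]$ so that

$$\eta\big(\Phi(0)+\Phi(N^2/\zeta^2)\big)\le\varepsilon/2 .$$

Assumption 1 now supplies $R$. All these parameters are constants, so the test instance can be built in polynomial time. Let $p$ be its distribution on pairs, so that $L_\Phi(z)=\mathbb E\Phi(\|Y\|^2)$.

If the game has value at most $\eta$, Lemma 4 gives the No case.

Suppose instead that $\ell$ satisfies at least a fraction $1-\eta$ of the constraints. For $v\in U\cup V$, put

$$z_{(v,a)}=\omega(a_{\ell(v)})+\zeta\,1_{\{v\in V\}}.$$

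A pair of type $k\le T$ has $|Y|\le1$. By (8), equality fails with probability at most $2^{T+1}/N$. Convexity gives $\Phi\le\Phi(0)$ on $[0,1]$. A link for a satisfied constraint has $|Y|=1$, and every link has $|Y|\le N/\zeta$. The choices of $N$ and $\eta$ therefore give $L_\Phi(z)\le\varepsilon$. $\square$

**Proof of Theorem 4.** Let $\varepsilon'>0$ be sufficiently small in terms of $\varepsilon$. Apply the preceding reduction with $\Phi(x)=(\sqrt x-1)^2$ and $d_0\ge1/\varepsilon'$. It gives $\sigma_1\le\varepsilon'$ in the Yes case, and $\sigma_d\ge\kappa_d-\varepsilon'$ for every $d$ in the No case.

For $c>0$, we may assume that $c$ is rational. Consider three new objects with

$$\Delta_{12}=1,\quad \Delta_{13}=\Delta_{23}=0,\qquad w_{12}=1,\quad w_{13}=w_{23}=M,$$

where $M$ is an integer at least $2/\varepsilon'$. In every dimension, their optimal stress is at most $1$ and at least

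$$\min_x\{(1-x)^2+Mx^2/2\}=\frac{M}{M+2}\ge1-\varepsilon'.$$

Add this as a separate component, with weights scaled so that it carries a fraction $c$ of $\|\Delta\|_w^2$. The Yes case now has $\sigma_1\le c+\varepsilon'$. The No case has $\sigma_d\ge(1-c)\kappa_d+c-\varepsilon'$.

The weights can be scaled to integers of polynomially bounded sum, since the constraints are uniform and all other parameters are constants. Lemma 3(b), with $K$ also at least $2/\varepsilon'$, makes the weights binary and changes each optimum by at most $\varepsilon'$.

Finally, let $c=0$. Compute a rational configuration $y$ with $\sigma(y;\Delta)\le\sigma_\infty+\varepsilon'$, and estimate its stress to accuracy $\varepsilon'$. If the estimate exceeds $3\varepsilon'$, the instance is a No instance. Otherwise, replace $\Delta$ by the distances of $y$. By Lemma 3(a), every $\sigma_d$ changes by $O(\sqrt{\varepsilon'})$. Deciding this Euclidean instance therefore decides the game. $\square$

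**Proof of Corollary 1.** Put $\rho=\|D-\Delta\|_w/\|\Delta\|_w$. As in [1],

$$|D_{ii'}-\Delta_{ii'}|\le\tfrac1m\big(\|\bar X_i-\mu_i\|_F+\|\bar X_{i'}-\mu_{i'}\|_F\big),\qquad \mathbb E\|\bar X_i-\mu_i\|_F^2=\frac1r\sum_j\gamma_{ij}.$$

The hypothesis therefore gives $\mathbb E\rho^2\to0$.

For (a), on the event $\rho<1$, Lemma 3(a) shows that every minimizer for $D$ satisfies

$$\sqrt{\sigma(\widehat\psi;\Delta)}\le\sqrt{\sigma_d(D)}+2\rho\le\sqrt{\sigma_d(\Delta)}+4\rho .$$

For (b), Theorem 1 gives expected stress exactly $\kappa_d+(1-\kappa_d)\mathbb E\rho^2$.

For (c), take the Euclidean instances of Theorem 4 with $c=0$ and accuracy $\varepsilon/2$. Let model $i$ answer a single query deterministically with the $i$-th point, so that $D=\Delta$. On a Yes instance, the proposed estimator returns stress at most $\kappa_d-\varepsilon$ with probability at least $2/3$. On a No instance, every output has stress at least $\kappa_d-\varepsilon/2$. Evaluating the stress would distinguish the two cases and place NP in BPP. $\square$
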